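# From Unary Predicates to Canonical Forms: Linear Higher-Order Datalog over Schemas of Any Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fragment of Stratified Linear Second-Order Datalog$^\neg$ in which all predicate variables are unary. Such programs cannot in general guess an ordering of the input, which is the first step in the known proof that the full second-order fragment captures PSPACE. We show that for every fixed schema, whatever its arities, they nevertheless define a canonical ordered copy of the input. Hence they express every NL query without an ordering assumption. They also capture NSPACE$(n)$ on every class of databases with $n$ constants and $2^{O(n)}$ automorphisms. In general, the space available to them is the logarithm of the number of colourings of the database, with boundedly many colours, up to automorphism. They simulate every nondeterministic machine with this space bound. Conversely, they can be evaluated within it after a polynomial-time preprocessing that does not depend on the query. The proof also gives a combinatorial isomorphism test, for structures of any fixed arity, that uses $O(n)$ bits of memory.

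## 1 Introduction

Stratified Linear Datalog captures NL only when the database is ordered. Charalambidis, Kostopoulos and Rondogiannis (2026) recently showed that its second-order extension captures PSPACE without this assumption. Their simulation guesses an ordering and keeps it in a binary predicate variable. They also propose compiling second-order programs into quantified Boolean formulas, where a predicate variable of arity $d$ becomes $n^d$ Boolean variables.

The cheapest programs under that translation are the *monadic* ones, whose predicate variables are unary. They keep a constant number of bits per individual, which is too little to record an arbitrary ordering. We ask how much of the language survives this restriction. In particular, does it still express all of NL on unordered databases?

The arity of the input matters here. One usually assumes that the input is a graph, since tuples can be turned into new vertices. For monadic programs this assumption loses generality, because a set of such vertices is a relation of higher arity in disguise. We therefore treat arbitrary schemas, with predicate variables ranging over sets of the original constants only.

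For $k\ge1$, let $s_k(D)$ be the binary logarithm of the number of orbits of $\mathrm{Aut}(D)$ on $k$-tuples of sets of constants. Then
$$\max\{\log(n+1),\ kn-\log|\mathrm{Aut}(D)|\}\ \le\ s_k(D)\ \le\ kn. \tag{1}$$
Our answer is the middle row of Table 1, where $k$ ranges over all constants. The first row is classical, and the last is due to Charalambidis et al. (2025; 2026).

*Table 1. Expressive power by the kind of predicate variable allowed. Entries marked $*$ assume an ordering. For $\dagger$, the upper bound assumes preprocessed input.*

| Predicate variables | Stratified linear | Stratified |
|---|---|---|
| none | NL$^*$ | P$^*$ |
| unary | NSPACE$(s_k)^\dagger$ | DTIME$(2^{O(s_k)})$ |
| first-order, of any arity | PSPACE | EXPTIME |

The closest earlier work is that of Ferrarotti, Van den Bussche and Virtema (2018) on MSO(TC), monadic second-order logic with transitive closure. They show that this logic can count, and they recall that it captures nondeterministic linear space on strings. Our linear programs are built with the operations of MSO(TC), so our lower bounds hold for it too. Blumensath and Courcelle (2014) study which graph classes can be ordered in monadic second-order logic with set parameters. Fixed-point logic with counting cannot define canonical copies even of graphs (Cai et al. 1992); see Goenka and Thakkar (2026) for recent work on graph canonization in an extension of fixed-point logic.

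On the algorithmic side, Corneil and Goldberg (1984) canonize graphs combinatorially in time $2^{O(n)}$, and Laubner (2011) adapted their method to Choiceless Polynomial Time. For hypergraph isomorphism, Luks (1999) obtained time $2^{O(n)}$ from permutation group algorithms and an exponentially large table. For fixed arity, the algorithm of Babai (2016) is much faster. As far as we know, none of these gives monadic definability or linear space for arbitrary schemas.

Our contributions are the following.

- **Canonization.** Over every fixed schema, a monadic stratified linear program defines a canonical ordered copy of its input. The main step lowers the arity of a structure, using constantly many bits per element, without making any new pair of elements interchangeable.
- **Lower bound.** These programs simulate nondeterministic space $O(s_k)$. This includes all of NL, and all of NSPACE$(n)$ on databases with $2^{O(n)}$ automorphisms.
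- **Upper bound.** After polynomial-time preprocessing, they can be evaluated in nondeterministic space $O(s_k)$ for some $k$. Without linearity, the same argument gives an exact time bound that needs no preprocessing.

Sections 2 and 3 introduce the language. Section 4 constructs the canonical copy, and Sections 5 and 6 prove the two bounds. Two combinatorial lemmas are proved in the Appendix.

## 2 Preliminaries

We use the syntax and semantics of Bogaerts et al. (2024). Individuals have type $\iota$ and truth values have type $o$. A rule has the form $\mathsf p\,\mathsf R_1\cdots\mathsf R_m\leftarrow\mathsf L_1,\dots,\mathsf L_t$, where the $\mathsf R_i$ are distinct variables. Variables that occur only in the body, including predicate variables, are existentially quantified. Predicates may be partially applied.

**Definition 1.** A program is *stratified* if its predicate constants can be assigned to strata so that no constant in a body lies above the head, and every constant under a negation or inside an argument lies strictly below the head. It is *stratified linear* if, in addition, each body has at most one occurrence of a constant from the stratum of the head.

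A stratified program has a unique stable model, which is computed stratum by stratum.

Fix a schema, and let $r\ge2$ bound its arities. The constants of a database $D$ form a set $V$ of size $n$, and we call them *vertices*. We assume $n\ge2$, since the finitely many smaller databases can be handled by separate rules. An ordering of $V$ turns $D$ into an *ordered copy* on $\{0,\dots,n-1\}$. The truth tables of this copy form an *ordinary encoding* of $D$.

Programs contain no individual constants, and queries are Boolean and invariant under isomorphism. An answer tuple can be supplied as additional singleton relations. Space bounds refer to the work tape, and $n$ always denotes the number of vertices rather than the input length.

## 3 Monadic Stratified Linear Datalog$^\neg$

**Definition 2.** A program is *monadic* if all its variables, and all arguments of its predicate constants, have type $\iota$ or $\iota\to o$. A relation between vertices and sets of vertices is *definable* if one monadic stratified linear program defines it on all databases.

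**Example 1.** The following program tests whether two sets have the same size.

```
nonempty(P)    :- P(X).
minus(P,X,Y)   :- P(Y), not (X=Y).
same_size(P,Q) :- not nonempty(P), not nonempty(Q).
same_size(P,Q) :- P(X), Q(Y), same_size(minus(P,X),minus(Q,Y)).
```

Definable relations are closed under Boolean operations and under quantification over vertices and sets, since each operation needs only a few rules in new strata. They are also closed under reflexive transitive closure on tuples, with parameters, which needs one linear recursive rule.

**Lemma 1.** *Suppose that a linear preorder on tuples of sets is definable, together with some relations that respect its equivalence classes. Then every NL query on the resulting ordered structure of classes is definable. Every polynomial-time query on it is expressible by a monadic stratified program.*

*Proof.* On ordered structures, first-order logic with transitive closure captures NL (Immerman 1987), and stratified Datalog captures P (see Dantsin et al. 2001). Replace each variable by a tuple of set variables, and equality by equivalence. ∎

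Ordering sets by size gives the numbers $0,\dots,n$, and tuples of these give all polynomially bounded numbers. By Lemma 1 we may use any logarithmic-space computation on such numbers, as in Ferrarotti et al. (2018).

## 4 Canonization with Unary Predicates

A *tree on $V$* is a rooted tree whose leaves are the vertices, all at the same depth. Each inner node has at least two children and carries a linear preorder on them. Equivalent children are called *tied*. We identify a node with its set of leaves. An ordering of $V$ is *consistent* with the tree if every node is an interval and the children of each node appear according to their preorder.

**Definition 3.** A tree $T$ on $V$ is *symmetric for $D$* if tied nodes have isomorphic subtrees and every automorphism of $T$ is an automorphism of $D$. Isomorphisms of trees must respect the preorders.

A consistent ordering yields a *tree encoding*. This is the ordinary encoding of $D$, followed by one entry for each pair of distinct positions. The entry gives the level of their lowest common ancestor and says whether the two children that contain them are tied.

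A tree is symmetric exactly when all consistent orderings yield the same tree encoding. Indeed, if tied subtrees are isomorphic, any two consistent orderings differ by an automorphism of $T$. Conversely, suppose the encoding is unique. Exchanging two tied nodes shows that their subtrees are isomorphic. An automorphism of $T$ maps consistent orderings to consistent orderings, so it preserves $D$.

By a *code* we mean a tuple of subsets of $V$ whose length depends only on the schema.

**Theorem 1.** *For every schema there is a definable set of valid codes such that:*

1. *From each valid code, a symmetric tree for $D$ and its tree encoding are definable.*
2. *Every database has a valid code. One such code and its tree can be computed in polynomial time.*

*Consequently, an ordered copy of $D$ that depends only on the isomorphism type of $D$ is definable.*

We build the tree from the leaves upwards. Each round merges all vertices into groups of size at least two, at a cost of constantly many bits per vertex. The bits that a group needs in later rounds are divided between two of its members, so the total cost per vertex stays bounded.

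### 4.1 Tables and set machines

A *table* of arity $r$ on $V$ is a map $\mathrm{col}$ from $V^r$ to a linearly ordered set of colours. The number of colours is unrestricted. A database is a table whose colours are atomic types. Two vertices are *twins* if their transposition preserves the table.

A table is *full* if the colour of a tuple determines its equality pattern and the colours of all $r$-tuples formed from its entries. Any table can be made full, without changing its automorphisms, by adding this information to the colours.

A *set machine* has a finite control and finitely many registers, each holding a subset of $V$. Its instructions are:

- intersection and complement;
- choosing an arbitrary singleton from a nonempty register;
- branching on whether a register is empty;
- branching on the order of the colours of two tuples, given in singleton registers.

The machine *computes* a result if all its runs halt with that result. A code is supplied in designated registers.

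A set machine can scan a set by repeatedly choosing and deleting an element. It can therefore evaluate first-order conditions and compute reachability. When $|V|\ge2$, it can count and do arithmetic on polynomially bounded numbers, stored as tuples of cardinalities. It can also compare two sets or multisets of values indexed by tuples, by finding the least value on which they differ. We use these routines without further comment.

### 4.2 Representation of numbers

We need to attach large numbers to certain vertices, although each vertex holds only a few bits. The number attached to $w$ will be spread over vertices that $w$ can tell apart.

Suppose that each $w\in V$ has an equivalence relation $E_w$ on $V\setminus\{w\}$.

**Definition 4.** A *schedule* is a sequence of distinct vertices $p_1,\dots,p_q$, called *pivots*, together with families $\mathcal C_j$ of disjoint subsets of $V\setminus\{p_1,\dots,p_j\}$, called *cells*. For $i<j$, each cell of $\mathcal C_j$ must satisfy:

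- (a) it lies in one class of $E_{p_i}$;
- (b) it is contained in every cell of $\mathcal C_i$ that it meets.

The relation $E_{p_j}$ divides each cell of $\mathcal C_j$ into *pieces*. Let $\delta_j$ be the number of vertices left in these cells after one largest piece is removed from each. We require $\delta_j\ge1$.

For a weighting $\omega$ of the vertices, write $\omega_w(z)$ for the total weight of the $E_w$-class of $z$, and put $\omega_w(w)=0$.

**Lemma 2.** *Suppose that a set machine computes the relations $E_w$. Then there is a set machine such that the following holds for every schedule.*

1. *For any integers $0\le\lambda_j\le2\delta_j^3$, some code lets the machine recognize the pivots and compute $\lambda_j$ from $p_j$.*
2. *There is a weighting $\omega:V\to\{0,\dots,12\}$ with the following property for each $j$. Among the pairs $\{y,z\}$ that lie in different pieces of one cell of $\mathcal C_j$, at least one has $\omega_{p_j}(y)\ne\omega_{p_j}(z)$, and at most $2\delta_j^3$ have $\omega_{p_j}(y)=\omega_{p_j}(z)$.*

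*The code and the weighting can be found in polynomial time.*

The proof is in Appendix A.1. The machine is told neither the order of the pivots nor the cells.

### 4.3 Lowering the arity

**Lemma 3.** *Let $r\ge3$. There is a set machine that, for every table of arity $r$ and a suitable code, computes the colour comparisons of a table of arity $r-1$ on the same vertices, all of whose twins are twins of the original table. The code can be found in polynomial time.*

*Proof.* Assume that the table is full. For $u,v\ne w$, put $u\mathrel{E_w}v$ if the transposition $(u\,v)$ preserves the function $\bar y\mapsto\mathrm{col}(w,\bar y)$. This is an equivalence relation.

Build a schedule greedily. Given the pivots chosen so far, partition the other vertices by the intersection of the pivots' relations. Suppose there are a non-pivot $w$ and a class $C$ such that $C\setminus\{w\}$ meets two classes of $E_w$. Then make $w$ the next pivot. Its cells are the current classes with $w$ deleted. Stop when no such $w$ exists.

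Take $\omega$ from Lemma 2(2). Call a pair $\{u,v\}$ *exposed at $j$* if it lies in different pieces of a cell of $\mathcal C_j$ and $\omega_{p_j}(u)=\omega_{p_j}(v)$. For labels $\lambda_j$ still to be chosen, consider the multiset
$$M(\bar y)=\{\!\{\,(\lambda_j,\mathrm{col}(p_j,\bar y)) : 1\le j\le q\,\}\!\},\qquad \bar y\in V^{r-1}.$$

We choose the labels in the order $\lambda_q,\dots,\lambda_1$, so that the transposition of an exposed pair never preserves $M$. Let $\tau$ transpose a pair exposed at $j$, and fix $\bar y$ with $\mathrm{col}(p_j,\bar y)\ne\mathrm{col}(p_j,\tau\bar y)$. By condition (a), each earlier pivot contributes equally to $M(\bar y)$ and $M(\tau\bar y)$, whatever its label. The contributions of later pivots are already fixed. Hence at most one value of $\lambda_j$ makes the two multisets equal. At most $2\delta_j^3$ pairs are exposed at $j$, so some $\lambda_j\in\{0,\dots,2\delta_j^3\}$ works for all of them.

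The code consists of $\omega$ and the code that Lemma 2(1) provides for these labels. The new colour of $\bar y=(y_1,\dots,y_{r-1})$ is
$$\bigl(\mathrm{col}(y_1,\bar y),\ \ [\,y_1\text{ is a pivot}\,],\ \ \omega_{y_1}(y_2),\ \ M(\bar y)\bigr).$$
A set machine can compare these colours.

Let $u\ne v$ be twins of the new table. By the second component, both or neither are pivots.

Suppose $u=p_i$ and $v=p_j$ with $i<j$. Some $y,z$ in one cell of $\mathcal C_j$ have $\omega_v(y)\ne\omega_v(z)$. They differ from $u$ and $v$, and condition (a) gives $\omega_u(y)=\omega_u(z)$. So $(u\,v)$ does not preserve the third component, a contradiction.

Thus neither is a pivot. Suppose that some $E_{p_j}$ separates them, and take the least such $j$. Then they lie in different pieces of a cell of $\mathcal C_j$. The third component shows that the pair is exposed at $j$. But then $(u\,v)$ does not preserve $M$, again a contradiction.

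So $u$ and $v$ lie in one class of the final partition. Since the greedy process stopped, $u\mathrel{E_w}v$ for every $w\notin\{u,v\}$. By fullness, $(u\,v)$ preserves the colour of every tuple with an entry outside $\{u,v\}$. The remaining tuples are covered by fullness and the first component at $\bar y=(u,v,\dots,v)$. ∎

The new table may have many more automorphisms than the old one. Only transpositions are controlled, and this is enough for one round of merging.

### 4.4 Merging vertices

**Definition 5.** A *grouping* of a table is a partition of $V$ into groups of size at least two, with a linear preorder on each group in which tied vertices are twins. We write $x\tr\preceq y$ if $x$ and $y$ belong to the same group and $x$ precedes or is tied with $y$.

**Lemma 4.** *There is a set machine that computes a grouping of every binary table on at least two vertices, given a suitable code. The code can be found in polynomial time.*

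The proof is in Appendix A.2. By applying Lemma 3 a total of $r-2$ times first, we obtain such a machine $\mathcal G$ for tables of arity $r$.

A grouping has a *quotient table* of arity $r$, whose vertices are the groups. The *rank* of a vertex is the position of its tie class within its group. The *record* of a tuple $\bar x$ consists of $\mathrm{col}(\bar x)$, its equality pattern, and the rank and tie-class size of each entry. The quotient colour of $(G_1,\dots,G_r)$ is the set of records of the tuples in $G_1\times\dots\times G_r$. A set machine can compare these colours using $\mathcal G$.

**Lemma 5.** *Let $\pi$ be a permutation of $V$ that preserves $\preceq$. If the induced permutation of the groups preserves the quotient table, then $\pi$ preserves the original table.*

*Proof.* Let $\bar x\in G_1\times\dots\times G_r$. Some $\bar x'\in\pi G_1\times\dots\times\pi G_r$ has the same record as $\bar x$. The tuples $\bar x'$ and $\pi\bar x$ have the same equality pattern, and their corresponding entries are tied. They therefore differ by a product of transpositions of twins. Hence $\mathrm{col}(\pi\bar x)=\mathrm{col}(\bar x')=\mathrm{col}(\bar x)$. ∎

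Start from $D$ and pass repeatedly to a quotient, until one vertex remains. This takes $h\le\log n$ rounds and produces a tree $T$ on $V$. The nodes at level $j$ are the vertices of the $j$-th table.

The tree is symmetric. By induction on $j$, the colour of $(G,\dots,G)$ determines the subtree below $G$ up to isomorphism. Tied nodes are twins, so their subtrees are isomorphic. By Lemma 5, applied from the root downwards, an automorphism of $T$ preserves every table, including $D$.

The construction takes polynomial time if the colours are replaced by their ranks after each round.

### 4.5 Reusing the registers

We must now decode all $h$ rounds with a number of registers that does not depend on $h$.

For a grouping, fix disjoint sets $F_1,F_2$ that each meet every group exactly once. We use $K=2c$ registers, for a constant $c$ specified below. The first $c$ registers are *local*. They hold the code for $\mathcal G$, the sets $F_1,F_2$, two arguments, and scratch space.

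The other $c$ registers represent all $2c$ registers $Y_1,\dots,Y_{2c}$ of a machine on the quotient. For $1\le i\le c$:

- a group belongs to $Y_i$ if and only if its member in $F_1$ belongs to register $c+i$;
- a group belongs to $Y_{c+i}$ if and only if its member in $F_2$ belongs to register $c+i$.

Each instruction on the quotient is carried out by a fixed routine. The routine unpacks the operands into scratch registers, as unions of groups, performs the operation, and packs the result. To choose a group, it chooses a vertex and takes its group. To compare colours, it compares sets of records.

An instruction has at most $2r$ operands. The scratch space needed therefore depends on $\mathcal G$ and $r$, but not on $K$. We choose $c$ large enough for these routines and for $\mathcal G$ itself.

Replacing every instruction by its routine *lifts* a $K$-register program on the quotient to a $K$-register program on the original table. The routines are the same at every level, so lifting can be iterated. Likewise, packing the local codes from the last round to the first gives one initial content of the $K$ registers on $V$. This is the code of $T$.

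For $j<h$, define a program $\mathcal A_j$ with arguments $x,y\in V$. For $i=0,\dots,j-1$, it runs the routine that passes the groups of the two arguments to the argument registers of the quotient, lifted $i$ times. It then runs $\mathcal G$, lifted $j$ times. On the code of $T$, it computes whether the level-$j$ ancestors of $x$ and $y$ are related by $\preceq$.

A control state of $\mathcal A_j$ consists of the phase $i$ and a stack of at most $j+1$ program counters of fixed routines. For $j\le\log n$ it has $O(\log n)$ bits. The next instruction and the possible next states are computable from it in logarithmic space.

A configuration is therefore a polynomially bounded number together with $K$ sets, and the step relation is definable, uniformly in $j$. By transitive closure, so is the relation
$$A(\bar X,j,x,y)\iff\text{some run of }\mathcal A_j\text{ on the code }\bar X\text{ accepts }x,y.$$

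### 4.6 Proof of Theorem 1

Call $\bar X$ *valid* if, for some $h\le\log n$, the relations $A(\bar X,j,\cdot,\cdot)$ with $j<h$ describe a symmetric tree as above. Sections 4.4 and 4.5 prove part 2. It remains to define validity and the encoding.

It is definable whether the relations describe a tree in which tied nodes have equal size. Assume that they do. Given a vertex $x$ and a position $i$, we assign intervals to the ancestors of $x$, starting with $[0,n)$ at the root.

Suppose that a node's interval starts at $a$, and let $W$ be its child containing $x$. Let $b$ be the total size of the children strictly before $W$, and let $m$ be the size of the tie class of $W$. Assign to $W$ the interval
$$[\,a+b+t|W|,\ a+b+(t+1)|W|\,),\qquad 0\le t<m,$$
that contains $i$, and fail if there is none. This process is definable by transitive closure.

Some consistent ordering places $x_1,\dots,x_r$ at positions $i_1,\dots,i_r$ exactly when:

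- all $r$ processes succeed; and
- at each level, two of the ancestors coincide if and only if their intervals coincide.

These conditions are clearly necessary. They are sufficient because the remaining children can fill the unused intervals of their tie classes.

The program checks that all tuples that can stand at the same positions give the same entries of the tree encoding. This holds exactly when the tree is symmetric. Each entry can then be read from any such tuple, which proves part 1.

Finally, take the lexicographically least ordinary encoding obtained from a valid code. It is definable by quantification over codes. Isomorphisms preserve validity and the resulting encodings, so it is canonical. ∎

**Corollary 1.** *For every fixed schema, isomorphism of two databases, given as marked parts of one input, is definable. It is also decidable in deterministic space $O(n)$.*

*Proof.* For the first claim, relativize Theorem 1 to the two parts and compare their canonical copies.

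For the second, enumerate all pairs of codes. Run each $\mathcal A_j$ by always choosing the least available vertex, with an $O(n)$-bit counter to stop runs that loop. Apply the test of Section 4.6 to the resulting relations, and accept if two symmetric trees have equal encodings. Acceptance implies isomorphism. Conversely, the code of Section 4.5 gives results independent of the choices, and an isomorphism transports it to the other database. ∎

## 5 Simulation of Space-Bounded Turing Machines

From now on, a tree encoding of $D$ means one obtained from a valid code.

**Theorem 2.** *Let $\mathcal K$ be a class of databases, and let $k\ge1$. Suppose that, for $D\in\mathcal K$, a nondeterministic machine decides a query $Q$ from any tree encoding of $D$ in space $O(s_k(D))$. Then a monadic stratified linear program expresses $Q$ on $\mathcal K$. The same holds for machines that read ordinary encodings.*

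*Proof.* We order the orbits and use them as numbers, following an idea of Abiteboul and Vianu (1995).

Apply Theorem 1 to the schema extended by $k$ unary predicates. Compare two $k$-tuples of sets $\bar Y,\bar Z$ by comparing the canonical copies of $(D,\bar Y)$ and $(D,\bar Z)$. This is a definable linear preorder whose classes are exactly the orbits of $\mathrm{Aut}(D)$. There are $N=2^{s_k(D)}\ge n+1$ classes.

Stepping through both orders simultaneously identifies the numbers $0,\dots,n$ with the first $n+1$ classes. Guess a valid code for $D$. Its tree encoding $w$ is then given by definable relations on the ordered structure of classes.

Let $M$ be the machine, and let $a\log N$ bound its space. Whether $M$ accepts $w$ within $a\log N$ cells is an NL query on this structure of size $N$. Lemma 1 completes the proof. The last statement holds because a tree encoding contains an ordinary one. ∎

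By the bound $s_1(D)\ge\log(n+1)$, we obtain the answer to our opening question.

**Corollary 2.** *Over every schema, each NL query is expressible by a monadic stratified linear program, without an ordering assumption.*

## 6 Space-Efficient Evaluation of Monadic Programs

**Theorem 3.** *For every monadic stratified linear program there is a constant $k$ such that its query is decidable from tree encodings in nondeterministic space $O(s_k(D))$. From ordinary encodings, it is decidable in nondeterministic space $O(n)$.*

Fix the tree $T$ of a valid code $\bar X$, and let $\Gamma=\mathrm{Aut}(T)$. Since $T$ is symmetric and is defined from $\bar X$,
$$\mathrm{Aut}(D,\bar X)\le\Gamma\le\mathrm{Aut}(D).$$
Hence $\Gamma$ has at most $2^{s_{\ell+K}(D)}$ orbits on $\ell$-tuples of sets.

In the ordered copy, an $\ell$-tuple of sets is a word of length $n$ over $2^\ell$ letters. We describe such words by *expressions*, built from letters by concatenation and by powers with binary exponents.

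**Lemma 6.** *Every $\ell$-tuple of sets is $\Gamma$-equivalent to one that has an expression of length $O(s_{\ell+K+1}(D))$.*

*Proof.* Regard the tuple as a colouring $\chi$ of the leaves. Working upwards, rearrange each tie class so that subtrees which are isomorphic as coloured trees are adjacent and spell the same word. Write each maximal run of such subtrees as one power, allowing exponent 1.

Each occurrence of a letter in the expression represents a set $O$ of leaves. Its size is the product of the exponents above that occurrence. These sets partition $V$, and each is invariant under the stabilizer of the rearranged $\chi$ in $\Gamma$.

Inner nodes of $T$ have at least two children. So a factor with exponent 1 has a sibling factor, and the number of such factors is at most twice the number of letter occurrences. A factor with exponent $m\ge2$ costs $O(\log m)$ symbols, which we charge to one letter below it. The length is therefore $O(\sum_O\log(|O|+1))$.

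Now add one more set $Y$. Different choices of the numbers $|Y\cap O|$ give $\Gamma$-inequivalent tuples $(\chi,Y)$. Thus $\prod_O(|O|+1)\le2^{s_{\ell+K+1}(D)}$. ∎

*Proof of Theorem 3.* First replace every non-variable set argument by a fresh variable, together with a literal saying that the two have the same elements. By Definition 1, this test can be defined in strata below the rule, so linearity is preserved. Represent individuals by singletons. Let $\ell$ bound the arities of the predicates and the number of variables in a rule.

A given letter of the word described by an expression can be computed in logarithmic space. Testing two words for $\Gamma$-equivalence is an instance of coloured tree isomorphism, which is also in logarithmic space (Lindell 1992).

Find the least $S\ge\log n$ for which the words of length $n$ with expressions of length at most $S$ form a nonempty family that is closed, up to $\Gamma$, under changing one letter. Each candidate is tested in space $O(S)$. The resulting family meets every orbit, and Lemma 6 gives $S=O(s_{\ell+K+1}(D))$.

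We translate the program into a first-order program whose individuals are these expressions. A predicate $\mathsf p$ of arity $m$ becomes a unary predicate $\mathsf p'$. It is to hold of $e$ when $\mathsf p$ holds of the first $m$ sets described by $e$.

In each rule, one variable $f$ represents the whole variable assignment. Singleton conditions, input literals, equalities and membership literals become unary input predicates on $f$. For the head, and for each remaining body atom $\mathsf p(\bar{\mathsf R})$, introduce a variable $e$ and use $\mathsf p'(e)$, keeping any negation. Add a binary input atom saying that the first $m$ sets of $e$ are $\Gamma$-equivalent to the values of $\bar{\mathsf R}$ in $f$.

All predicates of the original program are $\Gamma$-invariant, and every assignment has an equivalent one among the expressions. Induction on strata and on derivations therefore shows that $\mathsf p'$ has its intended meaning.

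The new program is stratified linear. Its database has size $2^{O(S)}$ and is produced by a transducer in space $O(S)$. First-order stratified linear programs can be evaluated in NL (Consens and Mendelzon 1990), so the composition uses nondeterministic space $O(S)$.

For ordinary encodings, use the same translation with the trivial group and uncompressed words. ∎

**Corollary 3.** *On every class of databases with $|\mathrm{Aut}(D)|\le2^{O(n)}$, monadic stratified linear programs express exactly the restrictions of the NSPACE$(n)$ queries, with ordinary encodings.*

*Proof.* By (1), some constant $k$ gives $s_k(D)\ge n$ on the class. Apply Theorems 2 and 3. ∎

This covers, for example, all rigid databases and all quasigroups given by their ternary multiplication relation. A quasigroup has a generating set of size at most $1+\log n$, and hence at most $n^{1+\log n}$ automorphisms.

**Corollary 4.** *A query is expressible by a monadic stratified program, not necessarily linear, if and only if, for some $k$, it is decidable from ordinary encodings in deterministic time $2^{O(s_k(D))}$.*

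*Proof.* For the simulation, repeat the proof of Theorem 2 with the polynomial-time part of Lemma 1. For the converse, compute a tree encoding in polynomial time, which is within the bound by (1). The translation of Theorem 3 then gives a first-order stratified program on a database of size $2^{O(s_k(D))}$. ∎

## 7 Future Work

With unary predicate variables, linearity again replaces a time bound by a space bound of logarithmic size. Both bounds are now determined by the symmetry of the individual database.

One gap remains. We have not shown that a tree encoding can be computed in space $O(s_k(D))$. For linear programs on ordinary encodings of highly symmetric databases, our lower bound is NSPACE$(s_k)$, while our upper bounds are NSPACE$(n)$ and DTIME$(2^{O(s_k)})$.

The number of sets in a code also deserves study. It grows with the arity of the schema, and we have made no attempt to keep it small. A much smaller constant would be needed before the construction could be useful in a translation to quantified Boolean formulas.

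## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 2

**Allocating tokens.** Place 12 tokens on every vertex. Let a cell $C\in\mathcal C_j$ have pieces $S_0,\dots,S_t$, in order of nonincreasing size. For each $i\ge1$, we give $p_j$ the following pairs of tokens:

- $\lceil\sqrt{|S_i|}\,\rceil$ pairs with one token in $S_i$ and the other in $S_{i-1}$;
- if $t\le\sqrt{|S_0|}$, one more pair with one token in $S_i$ and the other in $S_0$.

No token needs to be used twice. To see this, process $j=q,\dots,1$. We claim that each piece $S$ has at least $12\sqrt{|S|}$ unused tokens before its cell is processed, and that each cell $C$ has at least $12\sqrt{|C|}$ immediately afterwards.

By conditions (a) and (b), every previously processed cell that meets $S$ lies inside $S$. Take the maximal such cells, using the most recently processed one when two are equal. They are disjoint and have not been touched since they were processed. The other vertices of $S$ still have 12 tokens each. Subadditivity of the square root gives the claim for $S$.

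The allocation takes at most $5\sqrt{|S_i|}$ tokens from each $S_i$, so it is possible. It takes at most $6\sum_{i\ge1}\sqrt{|S_i|}$ tokens in total. The number left is at least
$$12\Bigl(\sqrt{|S_0|}+\tfrac12\sum_{i\ge1}\sqrt{|S_i|}\Bigr)\ \ge\ 12\sqrt{|C|},$$
where the inequality follows by squaring and using $|S_0|\ge|S_i|$. This proves the claim. Note that $p_j$ owns at least $\sqrt{\delta_j}$ pairs.

**Weightings.** Activate one token of every pair, and let the weight of a vertex be its number of active tokens. For $i<j$, both tokens of a pair owned by $p_j$ lie in one class of $E_{p_i}$. The weights of the classes of $E_{p_i}$ are therefore independent of the choices of later pivots. We may thus make the choices in the order $p_1,\dots,p_q$, without disturbing earlier results. We use the same pairs for several independent weightings.

**Part 2.** We use the familiar potential argument for orienting a graph so that adjacent vertices have different indegrees. At step $j$, suppose that a pair of $p_j$ has its tokens in two classes of equal weight. Switch its active token. This increases the sum of the squared class weights by 2. That sum is at most $(12|V|)^2$, so after polynomially many switches every pair of $p_j$ joins classes of different weights. Since $p_j$ owns a pair, the first assertion follows.

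Now let $y,z$ lie in different pieces of one cell, with $\omega_{p_j}(y)=\omega_{p_j}(z)$. There are at most $\delta_j^2$ such pairs with neither vertex in $S_0$. If one vertex is in $S_0$, the cell must have $t>\sqrt{|S_0|}$, so $|S_0|<\delta_j^2$. There are at most $\delta_j^3$ pairs of this kind. The total is at most $2\delta_j^3$.

**Part 1.** We first give each pivot a computable union of classes that separates many of its token pairs. Define a weighting $\beta:V\to\mathbb Z_3$ by letting each pair add some value $a\in\mathbb Z_3$ at one end and $-a$ at the other. Again, later pivots do not affect the class weights of earlier ones.

At step $j$, choose the values for the pairs of $p_j$ independently and uniformly. Each pair then joins classes of different $\beta$-weight with probability $2/3$. Fix values for which at least two thirds of the pairs do so. They can be found in polynomial time by conditional expectations.

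Each of these pairs has exactly one token in two of the three sets $\{z\ne p_j:\beta_{p_j}(z)=b\}$, where $b\in\mathbb Z_3$. So one of these sets, say $N_j$, contains exactly one token from each of $m_j$ pairs, where $m_j\ge\sqrt{\delta_j}/3$ and hence $m_j\ge1$. The code records $\beta$, the set of pivots, and the chosen $b$ at each pivot. The machine can then compute $N_j$ from $p_j$.

In a token weighting, the choices at step $j$ can give $N_j$ any total weight in an interval of $m_j+1$ consecutive integers. Let $e\ge1$ be maximal with $2^e\le m_j+1$. We can then prescribe the weight of $N_j$ modulo $2^e$.

In one weighting, prescribe the residue $2^{e-1}$. The machine recovers $e$ from the largest power of two that divides the weight of $N_j$. Moreover,
$$\delta_j\le9m_j^2<36\cdot4^e\le2^{8e},$$
so $\lambda_j<2^{25e}$. Twenty-five further weightings store the digits of $\lambda_j$ in base $2^e$. Every weighting takes boundedly many values, so a fixed number of sets holds them all. ∎

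### A.2 Proof of Lemma 4

We alternate between removing a vertex and splitting along majority colours. This is related to the sections of Corneil and Goldberg (1984) and to the degree reduction of Zemlyachenko et al. (1985). We need, in addition, that all choices can be recovered from a code.

Assume that the table is full, and put $y\mathrel{E_w}z$ if $\mathrm{col}(w,y)=\mathrm{col}(w,z)$.

**The decomposition.** We build an auxiliary rooted tree, whose leaves may have different depths. Each node is a nonempty set $U\subseteq V$, together with the set $P$ of pivots removed above it. The *cells of $U$* are the classes of $\bigcap_{p\in P}E_p$ on $U$.

For $w\in U$ and a cell $C$, the relation $E_w$ divides $C\setminus\{w\}$ into pieces. Let $\delta_U(w)$ count the vertices of $U\setminus\{w\}$ outside one chosen largest piece of each cell. Draw an arc $w\to z$, for $z\in U\setminus\{w\}$, if some largest piece of the cell of $z$ avoids $z$.

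The root is $V$, with $P=\emptyset$. Singletons are leaves. Any other node $U$ is treated as follows.

- If its digraph is strongly connected, call $U$ *strong*. Choose a pivot $p\in U$. The children are $\{p\}$ and the *remainder* $U\setminus\{p\}$, for which $p$ is added to $P$.
- Otherwise, the children are the *sinks*, meaning the strongly connected components with no outgoing arc, and the *remainder* of $U$ if it is nonempty. The set $P$ is unchanged.

Every inner node has at least two children. We use two observations.

**(i)** If $w$ belongs to a sink $W$ of $U$, and $C$ is a cell of $U$, then every vertex of $C\setminus W$ lies in the unique largest piece of $C\setminus\{w\}$.

**(ii)** If $W$ is a descendant of $U$ and $w\in W$, then $\delta_W(w)\le\delta_U(w)$. The inequality is strict if $w\to z$ in $U$ for some $z\notin W$.

Observation (i) restates the absence of arcs. For (ii), note that $\delta_U(w)$ is the least number of vertices to delete from $U\setminus\{w\}$ so that each cell lies in one class of $E_w$. A minimum deletion set for $U$, intersected with $W$, also works for $W$. If $w\to z$, that set can be chosen to contain $z$.

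**Choosing the pivots.** Let $U$ be strong. If it has no strong proper ancestor, all its vertices are *candidates*. Otherwise, let $U^*$ be the nearest such ancestor. The candidates are then the vertices $w\in U$ with $\delta_U(w)<\delta_{U^*}(w)$. Some arc of $U^*$ leaves $U$, so a candidate exists by (ii).

Choose as pivot a candidate $p$ with maximal $\delta_U(p)$, and give it the label $\lambda(p)=\delta_U(p)$. This label is positive, because $p$ has an outgoing arc. Vertices that never become pivots have label 0.

*The pivot is the unique candidate with the largest label.* Indeed, suppose that another candidate $w$ is the pivot of a node $W$. Then $W$ is a proper descendant of $U$, so $W^*$ is $U$ or a descendant of $U$. Hence
$$\lambda(w)=\delta_W(w)<\delta_{W^*}(w)\le\delta_U(w)\le\lambda(p).$$

**Storing the labels.** List the strong nodes in depth-first preorder, visiting sinks before the remainder. For the $j$-th node $U_j$, let $p_j$ be its pivot, and let $\mathcal C_j$ consist of its cells with $p_j$ deleted. We check that this is a schedule.

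Let $i<j$. If $U_i$ is an ancestor of $U_j$, conditions (a) and (b) follow from the definition of cells. Otherwise the two nodes are disjoint, which gives (b). Their lowest common ancestor is not strong, and $U_i$ lies within one of its sinks. Observation (i) gives (a).

Since $\lambda(p_j)=\delta_j$, Lemma 2(1) stores the labels. A set machine can now follow the path from the root towards any vertex. It keeps the current node, its nearest strong ancestor, and their two pivot sets.

**Ordering sibling leaves.** Order the cells of a node lexicographically by their colours from the pivots above it, taken in order of removal. To compare two cells, the machine follows the path again until a pivot distinguishes them.

For $u\in U$ and a cell $C$ of $U$, let $\mathrm{maj}_U(u,C)$ be the colour from $u$ to the unique largest piece of $C\setminus\{u\}$. Use a blank symbol if there is no such piece.

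Let $\{u\}$ be a child of $U$, and let $V=U_0,\dots,U_t=U$ now denote the path to $U$. The *descriptor* of $u$ consists of:

- its role as pivot, sink or remainder;
- $\mathrm{col}(u,u)$ and its cell in $U$;
- all values $\mathrm{maj}_{U_i}(u,C)$, ordered by $i$ and then by $C$.

A set machine can compare descriptors lexicographically.

We claim that distinct sibling leaves $u,v$ with equal descriptors are twins. Having the same role, both are sinks. By (i), $\mathrm{col}(u,v)=\mathrm{col}(v,u)$, and $\mathrm{col}(u,x)=\mathrm{col}(v,x)$ for every $x\in U\setminus\{u,v\}$. Any other vertex $x$ lies in some $U_i\setminus U_{i+1}$, and there are three cases.

- If $U_i$ is strong, then $x$ is its pivot. Since $u$ and $v$ share a cell of $U$, we have $\mathrm{col}(x,u)=\mathrm{col}(x,v)$.
- If $U_{i+1}$ is a sink, then (i) and the equality of the descriptors give $\mathrm{col}(u,x)=\mathrm{col}(v,x)$.
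- Otherwise $x$ lies in a sink that avoids $u$ and $v$. They share a cell of $U_i$, so (i) gives $\mathrm{col}(x,u)=\mathrm{col}(x,v)$.

By fullness, $u$ and $v$ are twins.

**Forming the groups.** At each inner node select one child, taking a non-leaf child whenever there is one. We store the selection by a weighting in $\mathbb Z_3$, a device due to Bojańczyk (2023); see also Campbell et al. (2026).

Assign total weights to the nodes from the root downwards, starting with 0. A node with nonzero total passes it to its selected child and passes 0 to the others. A node with total 0 passes 1 to its selected child, 2 to one other child, and 0 to the rest. The total of each node is then the sum of the weights of its leaves. The selected child is the unique child with the least nonzero total, so the machine can find it.

The selected edges partition the inner nodes into downward paths. For each path, form a group from the leaf children of its nodes. The last node of a path has only leaf children, so the group has at least two members. Order each group by depth and then by descriptor. Tied vertices are sibling leaves with equal descriptors, and hence twins.

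This is a grouping, and a set machine computes it from the stored labels and weights. Every choice above can be made in polynomial time. ∎
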